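\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf T}
\newcommand{\I}{\mathsf I}
\newcommand{\M}{\mathsf M}
\newcommand{\Sig}{\mathsf\Sigma}
\newcommand{\Hh}{\mathcal H}
\newcommand{\zv}{\boldsymbol\zeta}
\newcommand{\ev}{\boldsymbol\eta}
\newcommand{\rv}{\boldsymbol r}

\title{A short convergence analysis for the Interface Control Domain Decomposition (ICDD) method on two rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discacciati, Gervasio and Quarteroni stated that GMRES solves the ICDD interface system in $\mathcal O(\delta^{-1}p^{3/2}\log p)$ iterations, uniformly in the mesh size $h$, for overlap $\delta$ and polynomial degree $p$. We give a short proof of the stronger bound $\mathcal O((\delta^{-1/2}+p)\log(p/\delta))$, for two rectangles with conforming, regular, quasi-uniform meshes. The diffusion coefficient may be piecewise constant with jumps on vertical mesh lines, or piecewise Lipschitz with jumps at a distance of order $\delta$ from the interfaces. For arbitrary bounded elliptic coefficients we prove the bound with $\log(p/h)$ in place of $\log(p/\delta)$, and we show that no bound uniform in $h$ and in the initial residual can hold. The auxiliary weak interface system of the original analysis is not needed. We show that its matrix can fail to be positive real, and we bound its iteration count only under a discrete contraction hypothesis.
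\end{abstract}

\noindent\textbf{Key words.} Overlapping domain decomposition, Schur complement, GMRES, $hp$-FEM.

\section{Introduction}

Overlapping domain decomposition methods can be written in terms of interface unknowns only. The Interface Control Domain Decomposition (ICDD) method \cite{DGQ13} does so by treating the Dirichlet data of the local problems as controls. It leads to a non-symmetric system $\Sig\boldsymbol\lambda=\boldsymbol\chi$, which is solved by GMRES \cite{GMRES}. For two subdomains with matching meshes, this is also the system of the Substructured Restricted Additive Schwarz method \cite{SRAS}; see \cite[App.~A.1]{DGQ}.

The main result of Discacciati, Gervasio and Quarteroni \cite[Corollary~8]{DGQ} is that, as $\delta\to0$, a number of iterations of order
\begin{equation}\label{eq:target}
\delta^{-1}p^{3/2}\log(2p/\epsilon)
\end{equation}
reduces the Euclidean residual by a factor $\epsilon$, whatever the mesh size $h$. Their argument starts from an $L^2$ contraction estimate for harmonic extensions, modelled on \cite{LS}. It then bounds the norm and the symmetric part of the \emph{weak} matrix $\M\Sig$, where $\M$ is the interface mass matrix, applies the field-of-values theorem of \cite{BGT}, and transfers the outcome to $\Sig$.

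In this paper we work directly with $\Sig=\I-\T$. The operator $\T$ is self-adjoint for an energy inner product, and one cut-off function locates its spectrum. A second cut-off function shows that $\T$ maps $L^2$ into the energy space uniformly in $h$. We therefore spend one iteration on changing the norm, and the others on a Chebyshev polynomial. The change of norm enters only through a logarithm, so crude estimates are enough. The only results we import are textbook inequalities for polynomials.

The ingredients have well-known ancestors. The description of Schwarz methods by orthogonal projections is classical \cite{Lions,BM}, and so is the small-overlap estimate of Dryja and Widlund \cite{DW}; see \cite{BKLW} for high-order elements. The closest work is that of Dirckx, Yesypenko and Martinsson \cite[Sect.~4]{DYM}, who prove self-adjointness and an energy-norm condition number bound for interface systems of this type. The gap between energy estimates and Euclidean GMRES is studied in \cite{CZ,SS}. Our smoothing estimate combines the weight of \cite[App.~A.2]{DGQ} with superapproximation \cite{NS}; similar weighted finite element estimates appear in \cite{LM,PV}. What we add is the use of one smoothing step to turn the energy bound into an $h$-independent Euclidean one.

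Our statements depart from those of \cite{DGQ} in two respects.
\begin{enumerate}
\item Independence of $h$ requires a condition on the diffusion coefficient next to the interfaces (Assumption~\ref{ass:nu}). The two-material model tested in \cite{DGQ} satisfies it. For merely bounded coefficients, which \cite{DGQ} formally admits, the bound \eqref{eq:target} is false (Proposition~\ref{prop:rough}), and we prove one that is logarithmic in $h$.
\item The auxiliary result \cite[Theorem~7]{DGQ} concerns a different iteration, GMRES for $\M\Sig$, and includes the claim that $\M\Sig$ is positive real. Its proof applies the continuous contraction estimate to discrete harmonic functions, and the claim can fail even for the Laplacian (Proposition~\ref{prop:indef}). We recover the iteration count of that theorem when the discrete contraction holds (Proposition~\ref{prop:weak}). We do not prove it otherwise.
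\end{enumerate}

Section~\ref{sec:method} fixes the setting. Section~\ref{sec:spectral} contains the two estimates for $\T$, and Sect.~\ref{sec:gmres} the convergence theorem. Appendix~\ref{app:fe} proves an elementary finite element lemma. The remaining two appendices contain the counterexamples, which play no role in the proof.

\section{The ICDD method}\label{sec:method}

\subsection{Formulation}

We consider $Lu=-\nabla\cdot(\nu\nabla u)+\gamma u=f$ in $\Omega$, with $u=0$ on $\partial\Omega$. Here $f\in L^2(\Omega)$ and $\nu,\gamma\in L^\infty(\Omega)$, with $\nu\ge\underline\nu>0$ and $\gamma\ge0$. We set
\[
a(u,v)=\int_\Omega(\nu\nabla u\cdot\nabla v+\gamma uv),\qquad \|v\|_a^2=a(v,v).
\]

\begin{assumption}\label{ass:geo}
The domain $\Omega$ is the union of $\Omega_1=(\delta-H_x,\delta)\times(0,H_y)$ and $\Omega_2=(0,H_x)\times(0,H_y)$, where $0<\delta\le\min\{1,H_x/2\}$. The interfaces are $\Gamma_1=\{\delta\}\times(0,H_y)$ and $\Gamma_2=\{0\}\times(0,H_y)$.
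\end{assumption}

ICDD looks for Dirichlet data $\lambda_k$ on $\Gamma_k$, $k=1,2$, such that the corresponding solutions in $\Omega_1$ and $\Omega_2$ agree on $\Gamma_1\cup\Gamma_2$.

The letters $c,C$ denote positive constants that depend only on $H_x$, $H_y$, $\underline\nu$, $\|\nu\|_\infty$, $\|\gamma\|_\infty$ and the mesh constants of Assumption~\ref{ass:mesh} below. On $H^1_0(\Omega)$ the norms $\|v\|_a$, $\|\nabla v\|_{L^2}$ and $\|v\|_{H^1}$ are equivalent. Integration along horizontal lines gives, for every $x$,
\begin{equation}\label{eq:trace}
\int_0^{H_y}v(x,y)^2\,dy\le 2H_x\|\partial_xv\|^2_{L^2(\Omega)}\le C\|v\|_a^2\qquad\forall v\in H^1_0(\Omega).
\end{equation}

\subsection{Discretization and algebraic form}

\begin{assumption}\label{ass:mesh}
The local meshes match on the overlap. They form a conforming mesh of $\Omega$, of size $h\le\min\{1,H_x/2\}$, in which $\Gamma_1$ and $\Gamma_2$ are unions of edges. Each element is $K=F_K(\widehat K)$, where $\widehat K$ is the unit triangle (and $F_K$ is affine) or the unit square, with coordinates $(\xi,\eta)$. The meshes are regular and quasi-uniform:
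\[
|DF_K|\le Ch,\qquad |DF_K^{-1}|\le Ch^{-1},\qquad |\partial_\xi^2F_K|+|\partial_\eta^2F_K|\le Ch^2 .
\]
The degree is $p\ge1$ in both subdomains, and the nodes on the edges are the Legendre--Gauss--Lobatto (LGL) nodes.
\end{assumption}

The last inequality is automatic for affine and bilinear maps. For quadrilaterals, \cite{DGQ} leaves the uniformity of the maps $F_K$ implicit, and we have adopted the usual conditions. Stretched Cartesian grids are covered by Remark~\ref{rem:stretched}.

Let $\mathcal Q_p$ be $\mathbb P_p$ on the triangle and $\mathbb Q_p$ on the square. Let $V\subset H^1_0(\Omega)$ be the resulting finite element space, and $\Lambda_k$ the space of its traces on $\Gamma_k$. We identify $\zv=(\zeta_1,\zeta_2)\in\Lambda_1\times\Lambda_2$ with its vector of nodal values, whose Euclidean norm is $\|\zv\|_2$, and we write $\|\zv\|_\Gamma^2=\sum_k\|\zeta_k\|^2_{L^2(\Gamma_k)}=\zv^T\M\zv$.

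On $(-1,1)$ the LGL weights lie between $c/p^2$ and $C/p$, and for $q\in\mathbb P_p$ the LGL quadrature of $q^2$ lies between $\int q^2$ and $3\int q^2$ \cite{CHQZ,BeMa}. By scaling,
\begin{equation}\label{eq:mass}
c\,hp^{-2}\|\zv\|_2^2\le\|\zv\|_\Gamma^2\le C\,hp^{-1}\|\zv\|_2^2 .
\end{equation}

For $\zeta_k\in\Lambda_k$, let $\Hh_k\zeta_k$ be the function of least $\|\cdot\|_a$-norm in $V$ with trace $\zeta_k$ on $\Gamma_k$. It satisfies
\begin{equation}\label{eq:orth}
a(\Hh_k\zeta_k,v)=0\qquad\text{for all $v\in V$ that vanish on $\Gamma_k$.}
\end{equation}
Its restriction to $\Omega_k$ is the discrete harmonic extension computed by the local solver. Hence the ICDD system \cite[(26), (32)]{DGQ} is
\begin{equation}\label{eq:system}
\Sig\boldsymbol\lambda=\boldsymbol\chi,\qquad \Sig=\I-\T,\qquad \T\zv=\big((\Hh_2\zeta_2)|_{\Gamma_1},\,(\Hh_1\zeta_1)|_{\Gamma_2}\big),
\end{equation}
where $\boldsymbol\chi$ collects the interface traces of the local solutions with load $f$ and zero boundary data.

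We need two facts of a standard kind about $V$. Let $h_K\le h$ be the width of $K$ in the $x$-direction.

\begin{lemma}\label{lem:fe}
Let Assumptions~\ref{ass:geo} and~\ref{ass:mesh} hold. Then
\begin{equation}\label{eq:lift}
\|\Hh_k\zeta_k\|_a\le Cp^2h^{-1/2}\|\zeta_k\|_{L^2(\Gamma_k)}\qquad\forall\zeta_k\in\Lambda_k.
\end{equation}
Moreover, let $v\in V$, and let $\theta=\theta(x)$ be continuous and of class $W^{2,\infty}$ on each element. There is a function $\Pi(\theta v)\in V$, equal to $\theta v$ on $\Gamma_1\cup\Gamma_2$, such that for every element $K$
\begin{equation}\label{eq:super}
|\theta v-\Pi(\theta v)|_{H^1(K)}\le Cp\,h_K\|\theta'\|_{W^{1,\infty}(K)}\|v\|_{H^1(K)}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fe}.
\end{proof}

The last assumption serves only to remove a logarithm of $h$.

\begin{assumption}\label{ass:nu}
There is $s\in(0,\delta]$ such that, in each strip $S_k=\{\mathbf x\in\Omega_k:\operatorname{dist}(\mathbf x,\Gamma_k)<s\}$, one can write $\nu=b\,\nu_0$ as follows. The factor $b=b(x)\in[\underline\nu,\|\nu\|_\infty]$ is constant on each element, while $\nu_0$ is Lipschitz in $x$ with $2s|\partial_x\nu_0|\le\nu_0$.
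\end{assumption}

\begin{remark}
If $\nu$ is piecewise constant with jumps on vertical mesh lines, wherever these lie, take $b=\nu$ and $s=\delta$. If $|\partial_x\nu|\le\ell$ within a distance $d\le\delta$ of the interfaces, take $b=\underline\nu$ and $s=\min\{d,\underline\nu/(2\ell)\}$. In the second case the jumps may lie on arbitrary curves, which the mesh need not resolve. Nothing is asked of $\gamma$, or of $\nu$ outside the two strips.
\end{remark}

\section{Spectral and smoothing properties of the ICDD matrix}\label{sec:spectral}

We equip $\Lambda_1\times\Lambda_2$ with the inner product
\[
\langle\zv,\ev\rangle_E=a(\Hh_1\zeta_1,\Hh_1\eta_1)+a(\Hh_2\zeta_2,\Hh_2\eta_2)
\]
and the associated norm $\|\cdot\|_E$. By \eqref{eq:trace}, $\|\zv\|_\Gamma\le C\|\zv\|_E$.

\begin{lemma}\label{lem:spec}
Let Assumptions~\ref{ass:geo} and~\ref{ass:mesh} hold. Then $\T$ is self-adjoint for $\langle\cdot,\cdot\rangle_E$, and its eigenvalues lie in $[-\rho,\rho]$, where
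\[
\rho=\frac{\kappa^2-1}{\kappa^2+1},\qquad \kappa=C(\delta^{-1/2}+p)>1 .
\]
\end{lemma}
\begin{proof}
Put $w_k=\Hh_k\zeta_k$. The functions $\Hh_1(\T\zv)_1$ and $w_2$ agree on $\Gamma_1$, while $\Hh_2(\T\zv)_2$ and $w_1$ agree on $\Gamma_2$. So \eqref{eq:orth} gives
\[
\langle\T\zv,\ev\rangle_E=a(\Hh_2\zeta_2,\Hh_1\eta_1)+a(\Hh_1\zeta_1,\Hh_2\eta_2).
\]
This expression is symmetric in $\zv$ and $\ev$, and it shows that
\begin{equation}\label{eq:pm}
\langle(\I\pm\T)\zv,\zv\rangle_E=\|w_1\pm w_2\|_a^2 .
\end{equation}

Let $\theta(x)$ equal $-1$ for $x\le0$ and $1$ for $x\ge\delta$, and be linear in between. For $v\in V$, \eqref{eq:trace} gives $\|v\|^2_{L^2(\Omega_1\cap\Omega_2)}\le C\delta\|v\|_a^2$, whence $\|\theta v\|_a\le C\delta^{-1/2}\|v\|_a$. In the overlap we have $h_K\le\delta$ and $\theta'=2/\delta$, and elsewhere $\theta'=0$. Therefore \eqref{eq:super} yields $\|\Pi(\theta v)\|_a\le\kappa\|v\|_a$.

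Now take $v=w_1\pm w_2$. Since $\Pi(\theta v)$ equals $v$ on $\Gamma_1$ and $-v$ on $\Gamma_2$, \eqref{eq:orth} gives
\[
\|v\|_a^2=a(w_1,v)\pm a(w_2,v)=a\big(w_1\mp w_2,\Pi(\theta v)\big)\le\kappa\,\|w_1\mp w_2\|_a\|v\|_a .
\]
By \eqref{eq:pm}, every eigenvalue $\tau$ satisfies $1\pm\tau\le\kappa^2(1\mp\tau)$, that is, $|\tau|\le\rho$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{ass:geo} and~\ref{ass:mesh} hold. Then
\[
\|\T\zv\|_E\le Cp^3\sigma^{-2}\|\zv\|_\Gamma\qquad\forall\zv\in\Lambda_1\times\Lambda_2
\]
with $\sigma=h$. Under Assumption~\ref{ass:nu} the same holds with $\sigma=s$.
\end{lemma}
\begin{proof}
The first claim follows from $\|\T\zv\|_E\le\|\zv\|_E$ and \eqref{eq:lift}. For the second, by symmetry it suffices to treat $\zv=(\zeta_1,0)$, and we may assume $\|\zeta_1\|_{L^2(\Gamma_1)}=1$. Put $w=\Hh_1\zeta_1$, so that $\|w\|_a\le Cp^2h^{-1/2}$.

Let $\psi(x)=(x-\delta+s)/s$ on $S_1$. Let $\mu(x)\ge0$ be the continuous function that vanishes for $x\ge\delta$, has derivative $-\psi/b$ on $S_1$, and is constant for $x\le\delta-s$. Its value on $\Gamma_2$ is $\mu(0)\ge cs$. By \eqref{eq:super}, the function $e=\mu w-\Pi(\mu w)$ satisfies $\|e\|_a\le Cphs^{-1}\|w\|_a$. Since $\Pi(\mu w)$ vanishes on $\Gamma_1$, \eqref{eq:orth} gives
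\[
a(w,\mu w)=a(w,e)\le Cphs^{-1}\|w\|_a^2\le Cp^5s^{-1}.
\]
On the other hand, $\nu\mu'=-\nu_0\psi$ on $S_1$, and an integration by parts in $x$ gives
\[
a(w,\mu w)=\int_\Omega\mu\,(\nu|\nabla w|^2+\gamma w^2)+\frac12\int_{S_1}\partial_x(\nu_0\psi)\,w^2-\frac12\int_{\Gamma_1}\nu_0\,\zeta_1^2 .
\]
By Assumption~\ref{ass:nu}, $\partial_x(\nu_0\psi)\ge\nu_0/(2s)\ge c$ and $\nu_0\le C$. As $\mu$ and $|\mu'|$ are at most $C$, we deduce
\[
\|\mu w\|_a^2\le C\int_\Omega\mu|\nabla w|^2+C\int_{S_1}w^2\le Cp^5s^{-1}.
\]
Finally, $\Pi(\mu w)/\mu(0)$ belongs to $V$ and agrees with $w$ on $\Gamma_2$. By the minimality of $\Hh_2$,
\[
\|\T\zv\|_E=\|\Hh_2(w|_{\Gamma_2})\|_a\le\frac{\|\mu w\|_a+\|e\|_a}{\mu(0)}\le Cp^3s^{-2}.\qedhere
\]
\end{proof}

\section{Convergence of GMRES for the ICDD interface system}\label{sec:gmres}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:geo} and~\ref{ass:mesh} hold. Take $\sigma=h$ or, under Assumption~\ref{ass:nu}, $\sigma=s$. Let $\rv^{(m)}$ be the $m$th residual of GMRES without restart for \eqref{eq:system}, from any initial guess, and let $0<\epsilon<1$. Then $\|\rv^{(m)}\|_2\le\epsilon\|\rv^{(0)}\|_2$ as soon as
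\begin{equation}\label{eq:count}
m\ge C\,(\delta^{-1/2}+p)\,\log\frac{2p}{\sigma\epsilon}.
\end{equation}
\end{theorem}
\begin{proof}
GMRES minimizes $\|q(\T)\rv^{(0)}\|_2$ over the polynomials $q$ of degree at most $m$ with $q(1)=1$. Let $P$ be the Chebyshev polynomial of degree $m-1$, and choose $q(t)=t\,P(t/\rho)/P(1/\rho)$. We have $|P|\le1$ on $[-1,1]$. Since $1/\rho=\frac12(z+z^{-1})$ for $z=\frac{\kappa+1}{\kappa-1}\ge e^{2/\kappa}$, we also have $P(1/\rho)\ge\frac12e^{2(m-1)/\kappa}$. Lemmas~\ref{lem:spec} and~\ref{lem:smooth} give
\[
\|q(\T)\rv^{(0)}\|_\Gamma\le C\|q(\T)\rv^{(0)}\|_E\le Ce^{-2(m-1)/\kappa}\|\T\rv^{(0)}\|_E\le Cp^3\sigma^{-2}e^{-2(m-1)/\kappa}\|\rv^{(0)}\|_\Gamma .
\]
By \eqref{eq:mass}, $\|\rv^{(m)}\|_2\le Cp^{7/2}\sigma^{-2}e^{-2(m-1)/\kappa}\|\rv^{(0)}\|_2$, and the claim follows.
\end{proof}

This contains the bound of \cite[Corollary~8]{DGQ}, whatever the value of its leading constant.

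\begin{corollary}
In the setting of Theorem~\ref{thm:main}, fix $N\ge1$ and $c_0>0$, and suppose that $\sigma\ge\delta^N$ (for instance, $\sigma=s=\delta$). There is $\delta_0>0$, independent of $h$, $p$ and $\epsilon$, such that for $\delta\le\delta_0$
\[
m\ge c_0\,\delta^{-1}p^{3/2}\log(2p/\epsilon)\quad\Longrightarrow\quad\|\rv^{(m)}\|_2\le\epsilon\|\rv^{(0)}\|_2 .
\]
\end{corollary}
\begin{proof}
The right-hand side of \eqref{eq:count}, divided by \eqref{eq:target}, is at most $C\delta^{1/2}(1+N\log(1/\delta))$. This tends to zero with $\delta$.
\end{proof}

We have not used the weak system $\M\Sig\boldsymbol\lambda=\M\boldsymbol\chi$. Its analysis in \cite{DGQ} rests on the hypothesis of the next proposition, with $\alpha$ of order $\delta$. Whenever that hypothesis holds, a comparison with Richardson's method gives $\mathcal O(\delta^{-1}p\log(1/\epsilon))$ iterations. This improves the count of \cite[Theorem~7]{DGQ} by a factor $p^{1/2}$.

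\begin{proposition}\label{prop:weak}
Let Assumptions~\ref{ass:geo} and~\ref{ass:mesh} hold, and suppose that $\|\T\zv\|_\Gamma\le(1-\alpha)\|\zv\|_\Gamma$ for all $\zv$, with $0<\alpha<1$. Then the GMRES residuals of the weak system satisfy $\|\widetilde\rv^{(m)}\|_2\le(1-c\alpha/p)^m\|\widetilde\rv^{(0)}\|_2$.
\end{proposition}
\begin{proof}
Let $\mathsf B=\M/\|\M\|_2$, whose eigenvalues lie in $[c/p,1]$ by \eqref{eq:mass}. Write $|\zv|_{\mathsf A}^2=\zv^T\mathsf A\zv$. Since $\I-\mathsf B\Sig=(\I-\mathsf B)+\mathsf B\T$, the Cauchy--Schwarz inequality gives
\[
|\ev^T(\I-\mathsf B\Sig)\zv|\le|\ev|_{\I-\mathsf B}|\zv|_{\I-\mathsf B}+(1-\alpha)|\ev|_{\mathsf B}|\zv|_{\mathsf B}\le|\ev|_{\I-\alpha\mathsf B}\,|\zv|_{\I-\alpha\mathsf B}.
\]
Hence $\|\I-\mathsf B\Sig\|_2\le1-c\alpha/p$, and we use the residual polynomial $(1-t/\|\M\|_2)^m$.
\end{proof}

\section{Conclusions}

For two rectangles and conforming meshes, the convergence of ICDD follows from the orthogonality relation \eqref{eq:orth}, two cut-off functions and a Chebyshev polynomial. Under Assumptions~\ref{ass:geo}--\ref{ass:nu} with $s$ of order $\delta$, the iteration count is $\mathcal O((\delta^{-1/2}+p)\log(p/\delta))$, uniformly in $h$. This is consistent with the experiments of \cite{DGQ}, where the counts grow more slowly than $\delta^{-1}$. We have not treated non-conforming meshes, more than two subdomains, or the weak system without the discrete contraction.

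\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:fe}}\label{app:fe}

We use the inverse inequalities \cite[Theorems~3.91 and~4.76]{Schwab}
\begin{equation}\label{eq:inv}
\|q'\|_{L^2(0,1)}\le Cp^2\|q\|_{L^2(0,1)}\quad(q\in\mathbb P_p),\qquad
\|q\|_{L^2(\partial\widehat K)}\le Cp\,\|q\|_{L^2(\widehat K)}\quad(q\in\mathcal Q_p).
\end{equation}

Let $g$ be continuous on $\partial\widehat K$ and of degree at most $p$ on each side. Then $g$ has an extension $G\in\mathcal Q_p$ with
\begin{equation}\label{eq:ext}
|G|_{H^1(\widehat K)}\le C|g|_{H^1(\partial\widehat K)}.
\end{equation}
Indeed, after subtracting the vertex interpolant and treating the sides one at a time, we may assume that $g$ is supported on the side $\eta=0$. Take $G=(1-\eta)g(\xi)$ on the square, and $G=(1-\frac{\eta}{1-\xi})g(\xi)$ on the triangle. In the latter case $|\nabla G|\le|g'|+2|g|/(1-\xi)$, and we use $g(\xi)^2\le(1-\xi)|g|^2_{H^1}$.

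\emph{Proof of \eqref{eq:lift}.} Prescribe $\zeta_k$ on $\Gamma_k$, zero at all other vertices, and linear functions on all other edges. Extend these data into the elements by \eqref{eq:ext}. By scaling and the first inequality in \eqref{eq:inv}, the resulting $v\in V$ satisfies $\|v\|_a\le Cp^2h^{-1/2}\|\zeta_k\|_{L^2(\Gamma_k)}$. By minimality, $\|\Hh_k\zeta_k\|_a\le\|v\|_a$.

\emph{Proof of \eqref{eq:super}.} We use a simple form of projection-based interpolation, cf.\ \cite{DB}, in reference coordinates. For a Lipschitz function $u$ on an interval, let $\pi u\in\mathbb P_p$ have the same end values as $u$, with $(\pi u)'$ the $L^2$ projection of $u'$ onto $\mathbb P_{p-1}$. Define $\Pi u=\pi u$ on each edge. Inside an element, let $\Pi u$ be the function of $\mathcal Q_p$ with these boundary values that is closest to $u$ in $|\cdot|_{H^1(\widehat K)}$. The map $\Pi$ is linear and reproduces $\mathcal Q_p$, and \eqref{eq:ext} gives
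\begin{equation}\label{eq:pi}
|u-\Pi u|_{H^1(\widehat K)}\le|u|_{H^1(\widehat K)}+C|u|_{H^1(\partial\widehat K)}.
\end{equation}
Since $v$ vanishes on $\partial\Omega$ and $\theta$ is constant on each $\Gamma_k$, the function $\Pi(\theta v)$ lies in $V$ and equals $\theta v$ on the interfaces.

Fix $K$, put $\Theta=\|\theta'\|_{W^{1,\infty}(K)}$, and pull $\theta$ and $v$ back to $\widehat K$. Let $\bar\theta$ and $\bar v$ be their means, and let $\theta_1\in\mathcal Q_1$ be the vertex interpolant of $\theta$. Up to an element of $\mathcal Q_p$, the product $\theta v$ equals
\[
u=(\theta-\bar\theta)(v-\bar v)+\bar v\,(\theta-\theta_1).
\]
By Assumption~\ref{ass:mesh}, $|\theta-\bar\theta|+|\nabla\theta|\le Ch\Theta$ and $|\nabla(\theta-\theta_1)|\le Ch^2\Theta$ on $\widehat K$. Hence
\[
|\nabla u|\le Ch\Theta\,\big(|v-\bar v|+|\nabla v|+h|\bar v|\big).
\]
We insert this in \eqref{eq:pi} and use the second inequality in \eqref{eq:inv}, Poincar\'e's inequality and $h|\bar v|\le C\|v\|_{L^2(K)}$. The result is $|u-\Pi u|_{H^1(\widehat K)}\le Cph\Theta\|v\|_{H^1(K)}$. The $H^1$ seminorms on $K$ and $\widehat K$ are equivalent and $h\le Ch_K$, so \eqref{eq:super} follows.\hfill$\square$

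\begin{remark}\label{rem:stretched}
Lemma~\ref{lem:fe}, and hence Theorem~\ref{thm:main}, also holds on Cartesian grids of rectangles with heights of order $h$ and arbitrary widths $h_K\le h$. For \eqref{eq:lift}, multiply $\zeta_k(y)$ by the piecewise linear interpolant of $\max\{0,1-\operatorname{dist}(\cdot,\Gamma_k)/h\}$. For \eqref{eq:super}, let $\Pi$ be $\pi$ acting in $x$ only. The $x$-derivative is estimated as above, in one variable. The $y$-derivative commutes with $\Pi$ and $\theta$. With $g=\partial_yv$, the bound $\|u-\pi u\|_{L^2(0,1)}\le Cp^{-1}\|u'\|_{L^2(0,1)}$ \cite[Sect.~3.3]{Schwab} and \eqref{eq:inv} give
\[
\|\theta g-\Pi(\theta g)\|_{L^2(K)}\le Ch_Kp^{-1}\|\partial_x((\theta-\bar\theta)g)\|_{L^2(K)}\le Cph_K\Theta\|g\|_{L^2(K)} .
\]
\end{remark}

\subsection{The weak matrix need not be positive real}

\begin{proposition}\label{prop:indef}
Let $\nu=1$, $\gamma=0$ and $p=1$. There is a regular, quasi-uniform family of triangulations, with $\delta\to0$, on each of which $\zv^T\M\Sig\zv<0$ for some $\zv$.
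\end{proposition}
\begin{proof}
Let $H_x=H_y=1$ and $\delta=1/n$ with $n\ge4$. Take the square grid of side $\delta$, and cut each square along its diagonal of slope $-1$. Rescale and translate so that the side is $1$, and $Q=(1,0)\in\Gamma_1$ and $A=(0,1)\in\Gamma_2$ are interior nodes. Insert the nodes $(1,\pm t)$, with $0<t<\frac12$, and join each to the opposite vertices of the two adjacent triangles. The constants below are independent of $t$ and $n$, and unlabelled norms are $L^2$ norms on an interface.

Let $\varphi_Q,\varphi_A$ be the nodal basis functions. Their gradients are orthogonal on the triangle with vertices $Q$, $A$, $(0,0)$. On the triangle with vertices $Q$, $A$, $(1,t)$, whose area is $t/2$, their scalar product is $(1-t)/t$. Thus $a(\varphi_Q,\varphi_A)=(1-t)/2$.

Put $\zeta_1=\varphi_Q|_{\Gamma_1}$, $w=\Hh_1\zeta_1$ and $g=w|_{\Gamma_2}$. Note that $\|\zeta_1\|^2\le t$. Let $G$ be the extension of $g$ by zero nodal values on the unrefined grid. Then $\|\Hh_2g\|_a\le\|G\|_a\le C\|g\|$, and integration across the overlap gives $\|(\Hh_2g)|_{\Gamma_1}\|\le C\|g\|$.

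The function $w-\varphi_Q$ equals $G$ in the overlap and $\Hh_2g$ to its left. Since $a(w,\varphi_A)=0$, we get $(1-t)/2=|a(w-\varphi_Q,\varphi_A)|\le C\|g\|$, so $\|g\|\ge c$. For $\zv=(\zeta_1,g/2)$,
\[
\zv^T\M\Sig\zv=\|\zeta_1\|^2-\tfrac14\|g\|^2-\tfrac12\int_{\Gamma_1}\zeta_1\,\Hh_2g\le t-\tfrac14\|g\|^2+C\sqrt t\,\|g\| .
\]
This is negative for a small $t$ that does not depend on $n$. With $t$ fixed, the family is regular and quasi-uniform.
\end{proof}

\subsection{Assumption~\ref{ass:nu} cannot be omitted}

We use a corner singularity of Kellogg's type \cite{Kellogg}. The failure of $L^2$ estimates for the Dirichlet problem with rough coefficients is a classical phenomenon \cite{CFK}.

\begin{proposition}\label{prop:rough}
Let $\gamma=0$ and $p=1$, and fix any $\delta$ as in Assumption~\ref{ass:geo}. There is a coefficient $\nu$, with values $1$ and $\cot^2(\pi/12)$, for which the following holds. For every $m$, on some mesh of a fixed regular, quasi-uniform family and for some initial guess, GMRES for \eqref{eq:system} gives $\|\rv^{(m)}\|_2>\frac12\|\rv^{(0)}\|_2$.
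\end{proposition}
\begin{proof}
Use polar coordinates $(\varrho,\vartheta)$ in $\Omega_1$ about the midpoint $Z$ of $\Gamma_1$, with $0<\vartheta<\pi$. Let $\nu=\cot^2(\pi/12)$ on $\{x<\delta/2\}\cup\{\pi/4<\vartheta<3\pi/4\}$, and $\nu=1$ elsewhere. Define $g$ by $g(\pi-\vartheta)=g(\vartheta)$ and
\[
g(\vartheta)=\sin\tfrac\vartheta3\ \text{ on }[0,\tfrac\pi4],\qquad g(\vartheta)=\tan\tfrac\pi{12}\,\cos\big(\tfrac\pi6-\tfrac\vartheta3\big)\ \text{ on }[\tfrac\pi4,\tfrac\pi2].
\]
Near $Z$ both $g$ and $\nu g'$ are continuous in $\vartheta$. Thus $z=\varrho^{1/3}g(\vartheta)$ is a positive solution of $Lz=0$ there, and it vanishes on $\Gamma_1$.

\emph{Step 1: small data with a large extension.} Let $R>0$ be small and $|X-Z|\ge2R$. On the arc $\varrho=R$, the Green function of $\Omega_1$ with pole $X$ lies between $c_Xz$ and $C_Rz$, with $c_X>0$. At the ends of the arc, where $\nu=1$, this follows from Hopf's lemma and boundary regularity. The maximum principle extends both bounds to $\varrho<R$. So near $Z$ the Poisson kernel lies between $\frac13c_X\varrho^{-2/3}$ and $\frac13C_R\varrho^{-2/3}$.

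Let $\phi_n$ be the hat function of height $n^{1/3}$ on the segment $\{\vartheta=0,\ 1/n<\varrho<2/n\}$, and let $u_n$ be its exact $L$-harmonic extension to $\Omega_1$. Then $\|\phi_n\|_{L^2}\to0$, whereas $cc_X\le u_n(X)\le CC_R$ for large $n$. By Caccioppoli's inequality and compactness, a subsequence converges in $H^1$ away from $Z$ to a solution $U>0$ that vanishes on $\partial\Omega_1\setminus\{Z\}$. Let $\T_0$ be the continuous counterpart of $\T$, acting on $H^{1/2}_{00}(\Gamma_1)\times H^{1/2}_{00}(\Gamma_2)$. We have shown that $\T_0(\phi_n,0)\to\boldsymbol v=(0,U|_{\Gamma_2})$ in this space.

\emph{Step 2: the vectors $\T_0^j\boldsymbol v$, $j\ge0$, are linearly independent.} A solution in $\Omega_k$ that vanishes on $\partial\Omega_k\cap\partial\Omega$ and on $\Gamma_{3-k}$ vanishes outside the overlap. It then vanishes everywhere, by unique continuation across the straight material interfaces. Hence $\T_0$ is injective. Also, $\boldsymbol v$ is not in the range of $\T_0$: otherwise $U$ would coincide with an $H^1(\Omega_1)$ solution, which would have zero trace. A linear relation among the $\T_0^j\boldsymbol v$, after cancelling the lowest power of $\T_0$, would put $\boldsymbol v$ in that range.

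\emph{Step 3: stagnation.} Fix $m$, and take meshes with equally spaced interface nodes. Let $\rv_n$ interpolate $(\phi_n,0)$ on a mesh of size $h_n$. If $h_n\to0$ fast enough, convergence of the Galerkin method gives $\T^j\rv_n\to\T_0^{j-1}\boldsymbol v$ in $L^2$ for $1\le j\le m$. Moreover $\|\rv_n\|_\Gamma\to0$, and $\rv_n/\|\rv_n\|_\Gamma$ tends weakly to zero because its support shrinks to $Z$. So the Gram matrix of $\rv_n/\|\rv_n\|_\Gamma,\T\rv_n,\dots,\T^m\rv_n$ tends to $\operatorname{diag}(1,\mathsf G)$, where $\mathsf G$ is positive definite by Step~2. There is therefore $c_m>0$ such that, uniformly over all coefficients with $\sum_{j=0}^mq_j=1$,
\[
\Big\|\sum_{j=0}^mq_j\T^j\rv_n\Big\|_\Gamma^2\ge(1-o(1))\big(q_0^2\|\rv_n\|_\Gamma^2+c_m(1-q_0)^2\big)\ge(1-o(1))\|\rv_n\|^2_\Gamma .
\]
Since $\Sig$ is invertible, some initial guess has residual $\rv_n$. The condition number of $\M$ is at most $3$ on these meshes, so $\|\rv^{(m)}\|_2/\|\rv^{(0)}\|_2\ge(1-o(1))/\sqrt3>\frac12$ for large $n$.
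\end{proof}

\end{document}
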